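# Optimality of SVM: A Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanneke and Kontorovich bounded the expected error of the hard-margin support vector machine, with or without a bias term, at the minimax rate in both the dimension and the margin. We give a short, self-contained proof of their theorem that uses no Lagrange multipliers and no dual program. Each leave-one-out mistake supplies a direction in which the separator can be shortened at the expense of a single constraint. Averaging the shortened separators gives the margin bound, and the linear independence of the same directions gives the dimension bound. The proof halves the constant in their margin term and also recovers their bound for transductive SVM. A small refinement shows that the bias term costs only an additive constant in the number of leave-one-out mistakes.

*Keywords:* Support vector machine; Margin bound; Leave-one-out error; Transduction; Convexity

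## 1. Introduction

On separable data in $\mathbb R^n$ with radius $r$ and margin $\gamma$, the support vector machine (SVM) trained on $m$ examples has expected error

$$O\big(\min\{n,\ r^2/\gamma^2\}/m\big). \tag{1}$$

No learning algorithm does better in the worst case, up to a constant factor [1, Appendix C]. Bounds of this form go back to Vapnik and Chervonenkis [2]; see also [3, Chapter 10] and, for separators with a bias term, Vapnik and Chapelle [4]. The main theorem of Hanneke and Kontorovich [1, Theorem 4] is a data-dependent form of (1) that covers the homogeneous and non-homogeneous cases together.

The proofs of the margin bound known to us all count leave-one-out mistakes through the Lagrange multipliers of the SVM. They show that each mistake has a large multiplier and that the margin determines the sum of the multipliers. This includes the kernel bounds of Jaakkola and Haussler [5] and Zhang [6], and the recent short proof of Raginsky and Recht [7] for the homogeneous case.

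*Main results.* We prove the theorem of [1] without multipliers. Scale the SVM so that its score $yf(\mathbf x)$ is at least $1$ on every example. For each of the $k$ leave-one-out mistakes, we find a shorter function whose score is at least $0$ on that example and at least $1$ on all the others. The sum of these $k$ functions and the SVM has score at least $k$ everywhere, so by optimality it cannot be short. This bounds $k$.

The same lemma gives the transductive bound of [1] (Section 6) and a tighter bound in the non-homogeneous case (Section 7). We consider expected error only, and do not revisit the additional PAC and agnostic bounds of [1]. For the sharp PAC bound in the homogeneous case, see [8].

## 2. Definitions and Notation

Write $[m]=\{1,\dots,m\}$, and let $\operatorname{sign}(t)$ be $1$ for $t\ge0$ and $-1$ otherwise. Following [1], a parameter $c\in\{0,1\}$ selects the homogeneous ($c=0$) or non-homogeneous ($c=1$) case. Let $\mathcal F$ be the vector space, of dimension $n+c$, of functions

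$$f(\mathbf x)=\langle \mathbf w_f,\mathbf x\rangle+cb_f,\qquad \mathbf w_f\in\mathbb R^n,\quad b_f\in\mathbb R .$$

Put $\langle f,g\rangle=\langle\mathbf w_f,\mathbf w_g\rangle$ and $\|f\|=\|\mathbf w_f\|$. Both expressions ignore the bias.

For a sequence $\mathcal D=((\mathbf x_j,y_j))_{j\in[m]}$ in $\mathbb R^n\times\{-1,1\}$, the *score* of $f$ at $j$ is $y_jf(\mathbf x_j)$, which is linear in $f$. The *margin* of $\mathcal D$ is

$$\operatorname{marg}(\mathcal D)=\sup_{f\in\mathcal F:\ \|f\|=1}\ \min_{j\in[m]}\,y_jf(\mathbf x_j).$$

We call $\mathcal D$ a *dataset* if its margin is positive. Points may repeat, and $\mathcal D_{-i}$ denotes $\mathcal D$ with its $i$th entry removed.

### 2.1. Max-Margin Hyperplanes

**Definition 1 (SVM).** A function in $\mathcal F$ is *feasible* for a dataset $\mathcal D$ if all its scores are at least $1$. We write $\operatorname{SVM}(\mathcal D)$ for the feasible $f$ that minimizes $\|f\|$. If $c=1$ and all labels equal $y$, we take the minimizer $f\equiv y$.

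This is the usual maximum-margin separator, rescaled so that

$$\|\operatorname{SVM}(\mathcal D)\|=1/\operatorname{marg}(\mathcal D),$$

where $1/\infty=0$. Its sign is the classifier studied in [1], including when only one label occurs.

## 3. Main Results

Let $m\ge1$, and let $(\mathbf X_i,Y_i)$, $i\in[m+1]$, be i.i.d. Write $\mathcal D_{m+1}$ for the whole sample and $\mathcal D_m$ for its first $m$ entries, and put

$$\gamma_{m+1}=\operatorname{marg}(\mathcal D_{m+1}),\qquad r_{m+1}=\max_{i\in[m+1]}\|\mathbf X_i\|.$$

As in [1], assume $\gamma_{m+1}>0$ almost surely. This is automatic when $c=1$ and the labels come from a halfspace. For a classifier $\hat h_m$ trained on $\mathcal D_m$, let $\operatorname{err}(\hat h_m)=\mathbb P(\hat h_m(\mathbf X_{m+1})\ne Y_{m+1}\mid\mathcal D_m)$.

### 3.1. Inductive SVM Error Bounds

The inductive SVM predicts $\hat h_m(\mathbf x)=\operatorname{sign}(f(\mathbf x))$, where $f=\operatorname{SVM}(\mathcal D_m)$.

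**Theorem 2.** *The inductive SVM satisfies*

$$\mathbb P\Big(\hat h_m(\mathbf X_{m+1})\ne Y_{m+1}\ \Big|\ \gamma_{m+1},r_{m+1}\Big)\le\frac1{m+1}\min\left\{n+c,\ \frac{(1+3c)\,r_{m+1}^2}{\gamma_{m+1}^2}\right\}, \tag{2}$$

$$\mathbb E\big[\operatorname{err}(\hat h_m)\big]\le\frac1{m+1}\,\mathbb E\left[\min\left\{n+c,\ \frac{(1+3c)\,r_{m+1}^2}{\gamma_{m+1}^2}\right\}\right]. \tag{3}$$

*Remark.* Theorem 4 of [1] is this statement with the larger constant $2+6c$ in place of $1+3c$. The smaller constant is already available from dual arguments [3, 4, 7]. Our contribution here is the proof, given in Sections 4 and 5.

### 3.2. Transductive SVM Error Bounds

The transductive SVM assigns to $\mathbf x$ the label $y$ for which $\mathcal D_m$, extended by $(\mathbf x,y)$, has the larger margin. Ties are broken arbitrarily.

**Theorem 3** ([1, Theorem 5])**.** *The transductive SVM also satisfies (2) and (3).*

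## 4. Two Consequences of Optimality

We need two standard properties of the SVM, both immediate from its definition.

**Lemma 4.** *Let $f=\operatorname{SVM}(\mathcal D)$.*

*(i) Every $g$ feasible for $\mathcal D$ satisfies $\langle f,g-f\rangle\ge0$.*

*(ii) If $c=1$, then for each label occurring in $\mathcal D$, some point with that label has score exactly $1$ under $f$.*

*Proof.* (i) The function $f+\varepsilon(g-f)$ is feasible for $\varepsilon\in[0,1]$, so its squared norm has nonnegative derivative at $\varepsilon=0$.

(ii) If only one label occurs, this holds by definition. Otherwise $\|f\|>0$. If all points labeled $y$ had score above $1$, then for small $\varepsilon>0$ every score of $f+\varepsilon y$ would exceed $1$. Scaling this function down would give a feasible function shorter than $f$. $\square$

## 5. Inductive SVM Expected Error Bound

We first compare the argument with its predecessors. The proof in [1] is partly primal, but it starts from the representation of the SVM by multipliers. It then needs an identity for their sum, a case analysis bounding them from below, and a reduction to linearly independent support vectors. The shortest earlier proof we know, in [7, Section 4], applies strong duality to the full and reduced problems and estimates the dual objective at two test points. It treats the margin term for $c=0$, where it also bounds the hinge loss. Below, Lemma 4 and the Cauchy–Schwarz inequality give both terms for both values of $c$.

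Several ingredients are borrowed. The leave-one-out reduction is due to Luntz and Brailovsky [9]. Comparing two minimizers through their optimality conditions is standard in stability analysis [10]. Handling the bias through a marginal point of the opposite class follows [4]. The dimension bound is an instance of the bound on support constraints of a convex program [11], and we prove it with the sign-splitting step from Radon's theorem. The step we have not found elsewhere is the averaging argument for (4), which replaces the multipliers and the identity for their sum. Averages of separators trained on subsamples also appear in [8], where they are analyzed through multipliers.

### 5.1. Counting Leave-one-out Mistakes

Fix a dataset $\mathcal D$ of $m\ge2$ points with margin $\gamma$ and $\max_j\|\mathbf x_j\|\le r$. Write

$$f=\operatorname{SVM}(\mathcal D),\qquad f_i=\operatorname{SVM}(\mathcal D_{-i}),\qquad \rho=(1+c)r,$$

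so that $\rho^2\|f\|^2=(1+3c)r^2/\gamma^2$.

**Definition 5 (Leave-one-out Mistakes).** $\operatorname{LOOM}(\mathcal D)=\{i\in[m]: y_if_i(\mathbf x_i)\le0\}$.

**Theorem 6.** $\operatorname{card}(\operatorname{LOOM}(\mathcal D))\le\min\{n+c,\ \rho^2\|f\|^2\}$.

The counting is done by the following lemma.

**Lemma 7 (Averaging).** *Let $I\subseteq[m]$. Suppose that for each $i\in I$ there is a $d_i\in\mathcal F$ such that*

*(a) $f-d_i$ has score at least $0$ at $i$ and at least $1$ at every $j\ne i$;*

*(b) $\rho^2\langle f,d_i\rangle\ge1$.*

*Then $\operatorname{card}(I)\le\min\{n+c,\ \rho^2\|f\|^2\}$.*

*Proof.* We may assume $k=\operatorname{card}(I)\ge1$. Put

$$g=\frac1k\Big(f+\sum_{i\in I}(f-d_i)\Big).$$

At any index, all $k+1$ summands have nonnegative score, and at least $k$ of them have score at least $1$. So $g$ is feasible. Since $k(g-f)=f-\sum_{i\in I}d_i$, Lemma 4(i) gives

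$$\sum_{i\in I}\langle f,d_i\rangle\le\|f\|^2. \tag{4}$$

With (b), this yields $k\le\rho^2\|f\|^2$.

If $k>n+c$, the $d_i$ are linearly dependent. Sorting the coefficients of a dependence by sign gives

$$h:=\sum_{i\in P}\lambda_id_i=\sum_{i\in Q}\lambda_id_i,$$

where $P,Q\subseteq I$ are disjoint, $P\neq\emptyset$, and the $\lambda_i$ are positive with $\sum_{i\in P\cup Q}\lambda_i=1$. Then $f-h$ is a convex combination of $f$ and the $f-d_i$ with $i\in P$, so its scores outside $P$ are at least $1$. Likewise, its scores outside $Q$ are at least $1$. Hence $f-h$ is feasible, and Lemma 4(i) gives $\langle f,h\rangle\le0$. But (b) gives $\langle f,h\rangle>0$, a contradiction. $\square$

To verify (b), we need to know that the score at a deleted point cannot change much unless the weight vector moves.

**Lemma 8.** *For every $i\in[m]$, we have $y_i(f-f_i)(\mathbf x_i)\le\rho\|f-f_i\|$.*

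*Proof.* For $c=0$ this is the Cauchy–Schwarz inequality. Let $c=1$ and $h=y_i(f-f_i)$. If all labels agree, then $h=0$. Otherwise, Lemma 4(ii) applied to $\mathcal D_{-i}$ gives a $j$ with $y_j=-y_i$ and $y_jf_i(\mathbf x_j)=1\le y_jf(\mathbf x_j)$. Thus $h(\mathbf x_j)\le0$, and

$$h(\mathbf x_i)\le h(\mathbf x_i)-h(\mathbf x_j)=\langle\mathbf w_h,\mathbf x_i-\mathbf x_j\rangle\le2r\|h\|.\qquad\square$$

*Proof of Theorem 6.* For $i\in\operatorname{LOOM}(\mathcal D)$, put

$$t_i=y_i(f-f_i)(\mathbf x_i)\ge1,\qquad d_i=(f-f_i)/t_i.$$

The function $f-d_i$ is a convex combination of $f$ and $f_i$, so its score at each $j\ne i$ is at least $1$. Its score at $i$ is $y_if(\mathbf x_i)-1\ge0$. This proves (a).

Since $f$ is feasible for $\mathcal D_{-i}$, Lemma 4(i) gives $\langle f_i,d_i\rangle\ge0$. Therefore

$$\langle f,d_i\rangle\ge\langle f-f_i,d_i\rangle=t_i\|d_i\|^2\ge\|d_i\|^2. \tag{5}$$

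Lemma 8 says that $\rho\|d_i\|\ge1$, so (b) holds, and Lemma 7 applies. $\square$

### 5.2. Proof of the Error Bound

*Proof of Theorem 2.* Let $L=\operatorname{LOOM}(\mathcal D_{m+1})$. An error on $\mathbf X_{m+1}$ implies $m+1\in L$. Permuting the sample preserves its distribution, fixes $(\gamma_{m+1},r_{m+1})$, and permutes the indices in $L$ accordingly. Given $(\gamma_{m+1},r_{m+1})$, all indices are therefore equally likely to belong to $L$, and so

$$\mathbb P(m+1\in L\mid\gamma_{m+1},r_{m+1})=\frac{\mathbb E[\operatorname{card}(L)\mid\gamma_{m+1},r_{m+1}]}{m+1}.$$

Theorem 6 now gives (2), and taking expectations gives (3). $\square$

This completes the proof of the main theorem. The remaining two sections are extensions.

## 6. Transductive SVM Expected Error Bound

### 6.1. Counting Pivotal Indices

We keep the notation of Section 5.1. The following notion is from [1].

**Definition 9 (Pivotal Indices).** An index $i$ is *pivotal* if reversing $y_i$ produces a dataset with margin at least $\gamma$.

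**Theorem 10.** *At most $\min\{n+c,\ \rho^2\|f\|^2\}$ indices are pivotal.*

*Proof.* By Lemma 7, it suffices to find a $d_i$ satisfying (a) and (b) for each pivotal $i$. Let $s=y_if_i(\mathbf x_i)$. If $s\le0$, use the $d_i$ from the proof of Theorem 6. If $s>0$, take $d_i=f-f_i$, which satisfies (a).

To check (b), let $\mathcal D'$ be the dataset with $y_i$ reversed, and let $f'=\operatorname{SVM}(\mathcal D')$. Then $\|f'\|\le\|f\|$ and $\mathcal D'_{-i}=\mathcal D_{-i}$. Put $u=\|f-f_i\|$ and $v=\|f'-f_i\|$. Lemma 8, applied to $\mathcal D$ and to $\mathcal D'$, gives $\rho u\ge1-s$ and $\rho v\ge1+s$. Hence $\rho(u+v)\ge2$.

Since $f'$ is feasible for $\mathcal D_{-i}$, Lemma 4(i) gives

$$\|f\|^2-\|f_i\|^2\ge\|f'\|^2-\|f_i\|^2=v^2+2\langle f_i,f'-f_i\rangle\ge v^2.$$

Consequently,

$$\rho^2\langle f,d_i\rangle=\frac{\rho^2}2\big(u^2+\|f\|^2-\|f_i\|^2\big)\ge\frac{\rho^2}{2}(u^2+v^2)\ge\frac{\rho^2}4(u+v)^2\ge1.\qquad\square$$

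### 6.2. Proof of the Transductive Error Bound

*Proof of Theorem 3.* If the transductive SVM errs on $\mathbf X_{m+1}$, the wrong label gives margin at least $\gamma_{m+1}$, so $m+1$ is pivotal for $\mathcal D_{m+1}$. Apply the argument of Section 5.2 with $L$ the set of pivotal indices, using Theorem 10 in place of Theorem 6. $\square$

## 7. A Tighter Bound in the Non-homogeneous Case

For $c=1$, the factor $4$ in Theorem 2 comes from the estimate $\|\mathbf x_i-\mathbf x_j\|\le2r$ in Lemma 8. Measuring distances from a centroid replaces this factor by an additive constant.

**Theorem 11.** *In the setting of Section 5.1 with $c=1$,*

$$\operatorname{card}(\operatorname{LOOM}(\mathcal D))\le r^2/\gamma^2+4.$$

*Hence, for the inductive SVM, (2) and (3) also hold with $r_{m+1}^2/\gamma_{m+1}^2+4c$ as the second term of the minimum.*

*Proof.* Take the $d_i$ from the proof of Theorem 6. At each mistake $i$, the score of $f$ is exactly $1$. Otherwise $f-\varepsilon d_i$ would be feasible for small $\varepsilon>0$, and Lemma 4(i) would contradict (b).

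Let $J$ be the set of mistakes with a given label, and suppose $\ell=\operatorname{card}(J)\ge1$. Let $\boldsymbol\mu$ be the mean of the $\mathbf x_i$ with $i\in J$, so that $\sum_{i\in J}\|\mathbf x_i-\boldsymbol\mu\|^2\le\ell r^2$.

For $i\in J$, the affine function $y_id_i$ equals $1$ at $\mathbf x_i$. It is nonpositive at $\mathbf x_j$ for $j\in J\setminus\{i\}$, since $y_j=y_i$ and $y_jf(\mathbf x_j)=1\le y_jf_i(\mathbf x_j)$. Its value at $\boldsymbol\mu$ is therefore at most $1/\ell$, which gives

$$\|d_i\|\,\|\mathbf x_i-\boldsymbol\mu\|\ge1-1/\ell.$$

Summing over $J$ and applying Cauchy–Schwarz and (5), we obtain

$$(\ell-1)^2\le\ell r^2\sum_{i\in J}\|d_i\|^2\le\ell r^2\sum_{i\in J}\langle f,d_i\rangle .$$

Thus $\ell-2\le r^2\sum_{i\in J}\langle f,d_i\rangle$, which also holds when $\ell=0$. Adding these inequalities for the two labels and using (4) proves the count. The error bounds follow as in Section 5.2. $\square$

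*Remark.* The coefficient of $r^2/\gamma^2$ in this count cannot be lowered. Take the standard basis of $\mathbb R^m$, with $m\ge4$ even and half the points in each class. Then $r^2/\gamma^2=m$. Direct minimization gives $y_if_i(\mathbf x_i)=-1/(m-1)$, so all $m$ indices are mistakes.
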